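# Exact Estimation Rates for Cumulants of Bounded Flows from Link Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of cumulants of network flows from $N$ independent snapshots of the link loads. The flow volumes are bounded and fall into independent blocks, with arbitrary dependence inside each block. The routing matrix is known and rational, but otherwise arbitrary. We show that every non-zero linear combination of block cumulants of order $k\ge2$ either (i) has minimax rate $N^{-1/2}$, (ii) has minimax rate $(\log N)^{-(k-1)}$, or (iii) is not identifiable. Two linear algebra tests decide which case occurs, and a single estimator attains all the rates. Thus, for bounded traffic, the customary rank conditions characterize the parametric rate, while identifiability holds under a strictly weaker condition. Further, when all links are measured and connections are independent, we determine the identifiable cumulants of a connection under every fixed loop-free routing. All three cases occur on a ring with three nodes.

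## 1 Introduction

It is much cheaper to count the traffic on a link of a network than to attribute that traffic to its origins and destinations. Network tomography asks how much of the second kind of information can be recovered from the first. There are usually more flows than links, so the mean link loads do not determine the mean flows. The fluctuations carry more information, because links that share a flow fluctuate together. Flow variances and higher cumulants describe the burstiness of traffic, and under a mean-variance relationship they also give access to the means.

Two questions underlie this approach. Given the routing and the dependence between flows, which of these quantities are determined by link measurements? And how many measurements does each of them require? We answer both for flows of bounded volume, which is the situation whenever links have finite capacity.

### 1.1 Literature Review

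Vardi [19] proved that independent Poisson flows are identifiable when the columns of a binary routing matrix $A$ are distinct and non-zero. Hazelton [8] extended this to independent flows whose support is the set of non-negative integers, and cautioned that the required number of observations may be excessive. For Gaussian flows [2], the relevant object is the matrix $B(A,A)$ of element-wise products of rows of $A$. Its having full column rank also identifies general independent flows up to their means, under mild conditions on the characteristic functions [4]; see [3] for a version based on projections.

Singhal and Michailidis [17] introduced dependence between a flow and its reverse, and between different types of measurement. They obtained rank conditions for a latent variable model, verified them for balanced minimum weight routing on symmetric graphs, and showed that they fail on a directed ring. They asked what happens when the dependence inside a flow pair is unrestricted.

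Related rank conditions appear in the theory of linear forms of independent variables [10, 18]. Ben-Moshe [1] gives necessary and sufficient conditions of this type for factor models with dependent factors. Such conditions need not remain necessary once Gaussian and similar laws are excluded. For scalar components whose characteristic functions have no non-linear exponential polynomial factor, pairwise non-proportional columns suffice [6]. Gassiat, Le Corff and Lehéricy [7] use complex zeros of Laplace transforms to identify a light tailed signal in unknown noise, and obtain logarithmic rates for its density. Quantitative arguments about such zeros also underlie the stability of the theorems of Cramér and Marcinkiewicz [5, 13, 16]. We borrow the idea that the zeros carry the information. To our knowledge, neither the identifiable cumulants of general bounded blocks nor their minimax rates have been determined before.

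### 1.2 Problem Formulation and Basic Notation

Let $Y\in\mathbb R^L$ collect the link measurements. Partition the flow measurements $X$ into blocks $X_1,\dots,X_m$, and the known routing matrix accordingly, so that

$$Y=AX=\sum_{j=1}^m A_jX_j,\qquad X_j\in[0,1]^{d_j}.\tag{1}$$

The model $\mathcal M$ consists of all laws $P$ of $X$ under which the blocks are independent. Nothing else is assumed about the law of a block. A block may be a single flow, the packet and byte counts of a flow and its reverse, or all flows with a common origin. The bound $1$ is a choice of unit. We observe $N$ independent copies of $Y$, whose law is denoted by $\pi_P$.

**Definition 1** *A parameter $\theta:\mathcal M\to\mathbb R$ is identifiable if $\pi_P=\pi_{\tilde P}$ implies $\theta(P)=\theta(\tilde P)$. Its minimax risk is*
$$\mathcal R_N(\theta)=\inf_{\hat\theta}\sup_{P\in\mathcal M}E_P|\hat\theta-\theta(P)|.$$

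As an illustration, consider the directed ring $1\to2\to3\to1$, where

$$Y_1=X_{12}+X_{13}+X_{32},\quad Y_2=X_{23}+X_{21}+X_{13},\quad Y_3=X_{31}+X_{32}+X_{21}.$$

Let the blocks be the three pairs $(X_{st},X_{ts})$. Then

$$\operatorname{Var}(X_{12}-X_{21})=\operatorname{Cov}(Y_1-Y_3,\,Y_1-Y_2),$$

so this parameter is easy to estimate. On the other hand, $\operatorname{Var}(X_{12})$ is not identifiable, because a round trip loads the links in the same way whichever pair it belongs to. The parameter $\operatorname{Var}(X_{12})-\operatorname{Var}(X_{21})$ behaves like neither. We will see that no finite set of moments of $Y$ determines it, that it is nevertheless identifiable, and that its minimax risk has order $1/\log N$.

### 1.3 Main Contributions

We prove that, for every rational routing matrix and every block structure, the example displays all the possibilities. A combination of cumulants of order $k\ge2$ is described by one homogeneous polynomial for each block. It is identifiable exactly when these polynomials agree wherever two blocks can produce the same link loads. It has rate $N^{-1/2}$ exactly when they come from a single polynomial in the link loads. In every other identifiable case the rate is $(\log N)^{-(k-1)}$, with an exponent that does not depend on the network.

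The main difficulty is the upper bound when the ranges of the $A_j$ intersect. The cumulant equations are then deficient at every order, and the classical differencing argument cannot isolate a block. We instead construct an identity that expresses a finite difference of the block cumulant generating functions through derivatives of those functions and an observable term. Along a complex line, finite differences have logarithmic branch points, while derivatives are single valued. This forces the relevant zeros of the moment generating functions to cancel up to distance of order $\log N$. The zeros farther out account for the rate.

Section 2 sets up the framework and states the main theorem. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats the Independent Connections model of [17], Section 6 examines some special cases and extensions, and Section 7 lists open issues.

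## 2 A Framework for Cumulants of Independent Blocks

A *form* is a real homogeneous polynomial. For a form $Q$ of degree $k\ge 2$, and a random vector $Z$ whose moment generating function is finite near the origin, put

$$\kappa_Q(Z)=Q(\partial)\log Ee^{z\cdot Z}\big|_{z=0}.$$

Monomials give the joint cumulants of order $k$. The quantity $\kappa_Q$ is translation invariant and additive over independent sums. Also, $\kappa_Q(AZ)=\kappa_{Q\circ A}(Z)$. In particular, $\kappa_Q(Ux)=Q(x)\kappa_k(U)$ for a fixed vector $x$ and a scalar variable $U$ with $k$-th cumulant $\kappa_k(U)$.

Every linear combination of order $k$ cumulants of the blocks can be written as

$$\theta_T=\sum_j\kappa_{T_j}(X_j),$$

where $T=(T_1,\dots,T_m)$ and $T_j$ is a form of degree $k$ on $\mathbb R^{d_j}$.

**Definition 2** *The tuple $T$ is compatible if $A_ix=A_jy$ implies $T_i(x)=T_j(y)$, for all $i,j$ (possibly equal) and all $x\in\mathbb R^{d_i}$, $y\in\mathbb R^{d_j}$. It is extendable if there is a form $Q$ of degree $k$ on $\mathbb R^L$ with $T_j=Q\circ A_j$ for all $j$.*

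Both properties are finite systems of linear conditions on $T$, and the second implies the first. All tuples of degree $k$ are extendable if and only if the linear map from block cumulants to link cumulants of order $k$ is injective. For $k=2$ this is the rank condition of [2, 4, 17].

**Theorem 1** *In model (1), let $A$ have rational entries, and let $T\ne0$ have degree $k\ge2$. As $N\to\infty$:*

1. *If $T$ is extendable, then $\mathcal R_N(\theta_T)\asymp N^{-1/2}$.*
2. *If $T$ is compatible but not extendable, then $\mathcal R_N(\theta_T)\asymp(\log N)^{-(k-1)}$.*
3. *If $T$ is not compatible, then $\theta_T$ is not identifiable.*

*The implied constants depend only on $A$ and $T$. There is an estimator $\hat P_N\in\mathcal M$, depending on neither $k$ nor $T$, such that $\theta_T(\hat P_N)$ attains the rates in 1 and 2.*

Below, $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $A$ and $T$.

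## 3 Lower bounds for the general model

In this section $A$ may be any real matrix. We write $x_\circ$ for the vector with all entries $1/2$, and use Le Cam's two point bound

$$\mathcal R_N(\theta)\ge\tfrac12|\theta(P)-\theta(\tilde P)|\,\big(1-d_{TV}(\pi_P^{\otimes N},\pi_{\tilde P}^{\otimes N})\big).\tag{2}$$

**Proposition 1** *If $T$ is not compatible, then $\theta_T$ is not identifiable. If $T\neq0$, then $\mathcal R_N(\theta_T)\ge cN^{-1/2}$.*

*Proof.* Let $U$ be Bernoulli with parameter $p$. Then $\kappa_k(U)=p+O(p^2)$ is a non-constant polynomial in $p$.

Suppose $A_ix=A_jy$ and $T_i(x)\ne T_j(y)$. By homogeneity, we may take the entries of $x$ and $y$ in $[-1/2,1/2]$. Starting from the constant vector $x_\circ$, add either $Ux$ to block $i$ or $Uy$ to block $j$. The two choices give the same $Y$. Their values of $\theta_T$ differ by $(T_i(x)-T_j(y))\kappa_k(U)$, which is non-zero for small $p>0$.

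For the second claim, add $Ux$ to a block $j$ with $T_j(x)\neq0$. Choose $p_0\in(0,1)$ at which the derivative of $\kappa_k(U)$ is non-zero. Apply (2) to the parameters $p_0$ and $p_0+cN^{-1/2}$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. $\square$

The logarithmic bound starts from two unbounded laws that cannot be distinguished at all.

**Lemma 1** *If $T$ is not extendable, there are centered random vectors $W^0,W^1$, each with independent blocks and exponentially decaying tails, such that $AW^0\overset d=AW^1$ and $\theta_T(W^1)-\theta_T(W^0)>0$.*

*Proof.* The pairing $\langle T,\tau\rangle=\sum_jT_j(\partial)\tau_j$ is an inner product on tuples of degree $k$. By the chain rule,
$$\langle(Q\circ A_j)_j,\tau\rangle=Q(\partial)\sum_j\tau_j(A_j^\top z).$$
Take for $\tau$ a multiple of the component of $T$ orthogonal to the extendable tuples, so that

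$$\sum_j\tau_j(A_j^\top z)\equiv0,\qquad\langle T,\tau\rangle=1.\tag{3}$$

For $b\in\{0,1\}$, define $g_{jb}$ on $\mathbb R^{d_j}$ by
$$\int e^{it\cdot y}g_{jb}(y)\,dy=\exp\Big(-\sum_lt_l^{2k}+b\,\tau_j(it)\Big).$$
The function $g_{jb}$ is real and has integral $1$. The right side is entire and decays rapidly on every tube $|\operatorname{Im}t|\le C$. Shifting the contour shows that $g_{jb}$ decays faster than every exponential.

Let $\ell(x)=2^{-d_j}e^{-|x|_1}$ and $\ell_{jb}(x)=\int\ell(x-hy)g_{jb}(y)\,dy$. For sufficiently small $h>0$ and all $j,b,x$,

$$\Big|\frac{\ell_{jb}(x)}{\ell(x)}-1\Big|\le\int(e^{h|y|_1}-1)|g_{jb}(y)|\,dy\le\frac12 .$$

Thus $\ell_{jb}$ is a probability density with exponential tails. It is centered, because its log characteristic function has no linear term. Let $W^b$ have independent blocks with these densities. The cumulant generating functions of $W_j^1$ and $W_j^0$ differ by $h^k\tau_j$. By (3), $AW^0\overset d=AW^1$, and the values of $\theta_T$ differ by $h^k$. $\square$

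**Proposition 2** *If $T$ is not extendable, then $\mathcal R_N(\theta_T)\ge c(\log N)^{1-k}$ for large $N$.*

*Proof.* Let $\bar W^b$ be the average of $n$ independent copies of $W^b$. Then $A\bar W^0\overset d=A\bar W^1$, and the values of $\theta_T$ differ by $h^kn^{1-k}$. Obtain $X^b$ by clipping each coordinate of $x_\circ+\bar W^b$ to $[0,1]$. Its law belongs to $\mathcal M$.

By Chernoff's bound, clipping occurs with probability at most $Ce^{-cn}$. The moments of $\bar W^b$ of order $2k$ are bounded uniformly in $n$. By the Cauchy–Schwarz inequality, clipping changes the moments of order at most $k$, and hence $\theta_T$, by at most $Ce^{-cn/2}$. Moreover, the laws of $N$ copies of $AX^0$ and of $AX^1$ are within $CNe^{-cn}$ in total variation. Take $n=\lceil C_0\log N\rceil$ with $C_0$ large, and apply (2). $\square$

*Remark:* Any finite set of moments of $W_j^b$ is matched by a finitely supported law, by Carathéodory's theorem. After a common rescaling and translation, these laws fit into the unit cube. Hence, if $T$ is not extendable, no finite set of moments of $Y$ determines $\theta_T$ on $\mathcal M$.

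## 4 Upper bounds for the general model

In this section $A$ is rational and $T$ is compatible. Let $V_j$ be the range of $A_j$. Let $I_j\subset\mathbb C[\xi_1,\dots,\xi_L]$ be the ideal generated by the linear forms $\mu\cdot\xi$ with $\mu\in V_j^\perp$.

Put $Q_j=T_j\circ A_j^+$, where $A_j^+$ is the pseudo-inverse. Compatibility gives $T_j=Q_j\circ A_j$, and shows that $Q_i-Q_j$ vanishes on $V_i\cap V_j$. Since $(V_i\cap V_j)^\perp=V_i^\perp+V_j^\perp$,

$$Q_i-Q_j\in I_i+I_j.\tag{4}$$

The function $F_j(z)=Ee^{z\cdot A_jX_j}$ is invariant under translation by $V_j^\perp$, and

$$\theta_T(P)=\sum_jQ_j(\partial)\log F_j(0).\tag{5}$$

We first construct the identity described in Section 1.3 (Lemmas 2–4). We then prove an estimate in one complex variable (Lemma 5), and finally combine the two.

### 4.1 An identity between differences and derivatives

Let $\mathcal E$ be the ring of functions $U(\xi)=\langle u,e^{z\cdot\xi}\rangle$, where $u$ is a complex Schwartz distribution with compact support in $\mathbb R^L$. The function $U$ determines $u$, and we write $U[\psi]=\langle u,\psi\rangle$ for smooth $\psi$. For example,
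$$(\xi^\alpha e^{a\cdot\xi})[\psi]=\partial^\alpha\psi(a).$$
For a polynomial $p$ we have $(pU)[\psi]=U[p(\partial)\psi]$. Consequently,

$$U[\psi]=0\quad\text{if }U\in I_j\mathcal E\text{ and }\psi\text{ is invariant under }V_j^\perp.\tag{6}$$

We use the theorem of Ehrenpreis and Malgrange that $\mathcal E$ is a flat $\mathbb C[\xi]$-module ([14]; see also [9, Section 7.6]). By [15, Theorem 7.4], it implies that for finitely many polynomial ideals $\mathfrak a_i$,

$$\bigcap_i(\mathfrak a_i\mathcal E)=\Big(\bigcap_i\mathfrak a_i\Big)\mathcal E.\tag{7}$$

**Lemma 2** *For any proper ideals $I_1,\dots,I_m$ of $\mathbb C[\xi]$ there is an integer $q\ge2$ with the following property. If $U_1,\dots,U_m\in\mathcal E$ satisfy $U_i-U_j\in(I_i^q+I_j^q)\mathcal E$ for all $i,j$, then some $U\in\mathcal E$ satisfies $U-U_j\in I_j\mathcal E$ for all $j$.*

*Proof.* We use induction on $m$, the case $m=1$ being trivial. Let $H=\bigcap_{i<m}I_i$, and take a primary decomposition of $H+I_m$. The radical of each component is a prime containing $H$, so it contains some $I_i$ with $i<m$. The component therefore contains $I_i^p+I_m$ for large $p$. Hence there is $p$ with

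$$\bigcap_{i<m}(I_i^p+I_m)\subset H+I_m.$$

Let $q_0$ be the integer supplied by the induction hypothesis for $I_1^p,\dots,I_{m-1}^p$, and put $q=pq_0$. We obtain $U_0\in\mathcal E$ with $U_0-U_i\in I_i^p\mathcal E$ for $i<m$. It follows that $U_0-U_m\in(I_i^p+I_m)\mathcal E$ for every $i<m$. By (7), $U_0-U_m=G_1+G_2$ with $G_1\in H\mathcal E$ and $G_2\in I_m\mathcal E$. Take $U=U_0-G_1=U_m+G_2$. $\square$

Relation (4) is too weak for Lemma 2. The following substitution strengthens it, and is the only place where rationality is used. Write $e^\xi=(e^{\xi_1},\dots,e^{\xi_L})$.

**Lemma 3** *For every $q\ge2$ there are a polynomial map $S:\mathbb C^L\to\mathbb C^L$ and a scalar polynomial $\omega$ such that $S(e^\xi)=\xi+O(|\xi|^2)$ near $0$, and such that*
$$w(\xi)=S(e^\xi)-\omega(e^\xi)\,\xi$$
*satisfies $\mu\cdot w\in I_j^q\mathcal E$ for all $j$ and all $\mu\in V_j^\perp$.*

*Proof.* Choose a basis $\mathcal B_j$ of $V_j^\perp$ consisting of integer vectors. Let $\mathcal O$ be the local ring of rational functions of $\zeta\in\mathbb C^L$ that are regular at $\mathbf 1=(1,\dots,1)$, and let $\mathfrak m$ be its maximal ideal. Let $J_j\subset\mathcal O$ be generated by the functions $\zeta^\mu-1$, $\mu\in\mathcal B_j$. Define the truncated logarithm
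$$\Lambda(v)=\sum_{n=1}^{q-1}\frac{(-1)^{n-1}}n(v-1)^n.$$

We seek $\sigma\in\mathcal O^L$ such that

$$\sigma_l-(\zeta_l-1)\in\mathfrak m^2\quad(1\le l\le L),\qquad\mu\cdot\sigma-\Lambda(\zeta^\mu)\in J_j^q\quad(1\le j\le m,\ \mu\in\mathcal B_j).$$

If the coefficients of generators of these ideals are treated as further unknowns, this is a finite inhomogeneous linear system over $\mathcal O$. In the completion $\mathbb C[[\zeta-\mathbf 1]]$ it has a solution with $\sigma_l=\log\zeta_l$, because $\mu\cdot\log\zeta=\log\zeta^\mu$. The completion of a Noetherian local ring is faithfully flat, so the system also has a solution in $\mathcal O$ [15, Theorems 7.5 and 8.14].

Let $\omega$ be a common denominator of all the unknowns, with $\omega(\mathbf 1)=1$, and put $S=\omega\sigma$. Then $S(e^\xi)=\xi+O(|\xi|^2)$. For $\mu\in\mathcal B_j$ and $\zeta=e^\xi$,

$$\mu\cdot w=\big[\mu\cdot S(\zeta)-\omega(\zeta)\Lambda(\zeta^\mu)\big]+\omega(\zeta)\,g(\mu\cdot\xi),\qquad g(x)=\Lambda(e^x)-x.$$

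The bracket is a combination, with coefficients polynomial in $\zeta$, of products of $q$ factors of the form
$$e^{\nu\cdot\xi}-1=(\nu\cdot\xi)\int_0^1e^{t\nu\cdot\xi}\,dt\in I_j\mathcal E,\qquad\nu\in\mathcal B_j.$$
It therefore lies in $I_j^q\mathcal E$. Next, $g(x)=O(x^q)$, so Taylor's formula gives
$$g(x)=x^q\int_0^1\frac{(1-t)^{q-1}}{(q-1)!}\,g^{(q)}(tx)\,dt.$$
Here $g^{(q)}$ is a linear combination of exponentials $e^{nx}$. For $x=\mu\cdot\xi$, the integral is thus the transform of a finite measure on a segment. Hence $g(\mu\cdot\xi)\in I_j^q\mathcal E$ as well. $\square$

**Lemma 4** *There exist $U\in\mathcal E$ and finitely many coefficients $c_{ja\alpha}$, indexed by blocks $j$, points $a\in\mathbb Z^L$ and multi-indices $\alpha$, with the following properties. First,*

$$\sum_ac_{ja0}\,(a\cdot\xi)^k=k!\,Q_j(\xi)\quad\text{for every }j.\tag{8}$$

*Second, for all $\psi_j\in C^\infty(\mathbb R^L)$ invariant under $V_j^\perp$,*

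$$\sum_{j,a,\alpha}c_{ja\alpha}\,\partial^\alpha\psi_j(a)=U\Big[\sum_j\psi_j\Big].\tag{9}$$

*Proof.* Take $q$ from Lemma 2 and $w$ from Lemma 3. Define the coefficients by the polynomial expansion
$$Q_j\big(S(\zeta)-\omega(\zeta)\xi\big)=\sum_{a,\alpha}c_{ja\alpha}\,\zeta^a\xi^\alpha.$$
The terms with $\alpha=0$ sum to $Q_j(S(\zeta))$. Therefore
$$\sum_ac_{ja0}e^{a\cdot\xi}=Q_j(S(e^\xi))=Q_j(\xi)+O(|\xi|^{k+1}),$$
and comparing terms of degree $k$ gives (8).

Put $U_j=Q_j(w(\xi))=\sum_{a,\alpha}c_{ja\alpha}\xi^\alpha e^{a\cdot\xi}\in\mathcal E$. Substituting $w$ in (4) and using Lemma 3, we get $U_i-U_j\in(I_i^q+I_j^q)\mathcal E$. Let $U$ be given by Lemma 2. By (6), $U[\psi_j]=U_j[\psi_j]$. Summing over $j$ gives (9). $\square$

### 4.2 Sums of logarithms that are nearly meromorphic

We need Cartan's minimum modulus theorem [12, Chapter I, Theorem 11]. Let $f$ be entire with $f(0)=1$, and let $0<\eta<1$ and $\rho>0$. Then on $|\lambda|\le\rho$, outside discs whose radii sum to at most $4\eta\rho$,

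$$\log|f(\lambda)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z|=2e\rho}|f(z)|.\tag{10}$$

**Lemma 5** *Fix integers $n,p\ge1$ and $k\ge2$, a number $M\ge1$, and $\gamma_1,\dots,\gamma_n\in\mathbb C$. Let $f_1,\dots,f_n$ be entire, with $f_i(0)=1$ and $|f_i(\lambda)|\le e^{M|\lambda|}$. Let $f=\prod_if_i$, let $h$ be meromorphic on $\mathbb C$, and let $0<\epsilon\le1/2$. Suppose that*
$$D=f^p\Big(\sum_i\gamma_i\frac{f_i'}{f_i}+h'\Big)$$
*is entire, with $|D(\lambda)|\le Me^{M|\lambda|}$ on $\mathbb C$ and $|D(\lambda)|\le\epsilon Me^{M|\lambda|}$ on $\mathbb R$. Then*
$$\Big|\sum_i\gamma_i(\log f_i)^{(k)}(0)\Big|\le C\,\big(\log(1/\epsilon)\big)^{1-k},$$
*where $C$ depends only on $n,p,k,M$ and the $\gamma_i$.*

*Proof.* *Step 1: reduction to zeros.* Let $\nu_i$ count the zeros of $f_i$ with multiplicity, and put $\nu=\sum_i\gamma_i\nu_i$. By Jensen's formula, $f$ has at most $enMr$ zeros in $|\lambda|\le r$. Thus $f$ has no zeros in $|\lambda|<1/(enM)$, and for all $r>0$,

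$$|\nu|(\{|\lambda|\le r\})\le Cr,\qquad\int_{|\lambda|\ge r}|\lambda|^{-k}\,d|\nu|\le Cr^{1-k}.\tag{11}$$

Since $k\ge2$, Hadamard's factorization theorem gives
$$\sum_i\gamma_i(\log f_i)^{(k)}(0)=-(k-1)!\int\lambda^{-k}\,d\nu.$$

*Step 2: cancellation inside rectangles.* Consider the upper and lower halves of the disc $|\lambda|\le2R$. At points with $|\lambda|\le R$, the diameter has harmonic measure at least an absolute constant $\beta>0$. The two constants theorem gives $|D|\le\epsilon^\beta Me^{2MR}$ at such points. Choose
$$R=\frac{\beta\log(1/\epsilon)}{2M+p+1},$$
so that $|D|\le Me^{-(p+1)R}$ on $|\lambda|\le R$.

Let $\Gamma$ be a rectangle in this disc with $|f|\ge e^{-R}$ on its boundary. Then $h$ has no pole on $\partial\Gamma$, and $\oint_{\partial\Gamma}h'\,d\lambda=0$. By the argument principle,

$$|\nu(\Gamma)|=\frac1{2\pi}\Big|\oint_{\partial\Gamma}\frac D{f^p}\,d\lambda\Big|\le Me^{-R}\operatorname{length}(\partial\Gamma).\tag{12}$$

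*Step 3: one scale.* Put
$$r_0=\frac R{48enM},\qquad r_l=2^{-l}r_0,\qquad\eta_l=\exp(-4\cdot2^l),\qquad l\ge0.$$
Fix $l$ and write $r=r_l$, $\eta=\eta_l$. Apply (10) with $\rho=3r\le R$. Its right side is at least $-8\cdot2^l\cdot6enMr=-R$. The projections of the exceptional discs on each coordinate axis have measure at most $24\eta r<r$.

Choose $x_0,y_0\in(r,2r)$ outside the respective projections. For $(x,y)\in[-r,r]^2$, the rectangle $\Gamma_{xy}=[x,x_0]\times[y,y_0]$ lies in $|\lambda|\le3r$. If $x$ and $y$ also avoid the projections, then (12) gives $|\nu(\Gamma_{xy})|\le Cre^{-R}$. The remaining pairs $(x,y)$ have area at most $96\eta r^2$, and for them (11) gives $|\nu(\Gamma_{xy})|\le Cr$.

Let $\phi$ be smooth and supported in $|\lambda|\le r$, with $|\partial_x\partial_y\phi|\le Cr^{-k-2}$. For every $\lambda$,
$$\phi(\lambda)=\iint_{[-r,r]^2}\partial_x\partial_y\phi(x+iy)\,1\{\lambda\in\Gamma_{xy}\}\,dx\,dy.$$
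Integrating against $\nu$, we obtain

$$\Big|\int\phi\,d\nu\Big|\le Cr_l^{1-k}\,(e^{-R}+\eta_l).\tag{13}$$

*Step 4: summation.* Fix a smooth function $\chi$ equal to $1$ on $|\lambda|\le1/2$ and to $0$ on $|\lambda|\ge1$. For $\lambda\ne0$,
$$\lambda^{-k}=\lambda^{-k}\big(1-\chi(\lambda/r_0)\big)+\sum_{l\ge0}\lambda^{-k}\big(\chi(\lambda/r_l)-\chi(\lambda/r_{l+1})\big).$$
By (11), the first term contributes at most $Cr_0^{1-k}$. The $l$-th summand is supported in $r_l/4\le|\lambda|\le r_l$ and satisfies (13). It contributes nothing if $r_l<1/(enM)$. Therefore
$$\Big|\int\lambda^{-k}\,d\nu\Big|\le Cr_0^{1-k}+Ce^{-R}+Cr_0^{1-k}\sum_{l\ge0}2^{l(k-1)}e^{-4\cdot2^l}\le CR^{1-k}.\qquad\square$$

### 4.3 Stability and estimation

Fix $b>0$ such that $|Ax|_\infty\le b$ on the unit cube. For laws $\pi,\tilde\pi$ on $[-b,b]^L$, define the moment distance

$$\delta(\pi,\tilde\pi)=\sum_\alpha(2b)^{-|\alpha|}\Big|\int y^\alpha\,d(\pi-\tilde\pi)\Big|.$$

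**Proposition 3** *Let $A$ be rational and $T$ compatible of degree $k\ge2$. If $P,\tilde P\in\mathcal M$ and $\delta(\pi_P,\pi_{\tilde P})\le\epsilon$, where $0<\epsilon\le1/2$, then*
$$|\theta_T(P)-\theta_T(\tilde P)|\le C\big(\log(1/\epsilon)\big)^{1-k}.$$

*Proof.* Let $F_j$ and $\tilde F_j$ correspond to $P$ and $\tilde P$, and let $F$ and $\tilde F$ be their products over $j$. All these functions are entire and bounded by $e^{C|z|}$, and their derivatives of any fixed order are bounded by $Ce^{C|z|}$. For real $z$, the functions are at least $e^{-C|z|}$. On $\mathbb R^L$, put
$$\psi_j=\log F_j-\log\tilde F_j,\qquad\Psi=\sum_j\psi_j=\log F-\log\tilde F.$$

The functions $F$ and $\tilde F$ are the moment generating functions of $\pi_P$ and $\pi_{\tilde P}$. Their power series give
$$|\partial^\alpha(F-\tilde F)(z)|\le\epsilon(2b)^{|\alpha|}e^{2b|z|_1}.$$
Together with the preceding bounds, this yields

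$$|\partial^\alpha\Psi(z)|\le C_\alpha\,\epsilon\,e^{C_\alpha|z|},\qquad z\in\mathbb R^L.\tag{14}$$

For real $\lambda$, apply (9) to the functions $z\mapsto\psi_j(\lambda z)$. We get

$$\Phi(\lambda):=\sum_{j,a}c_{ja0}\,\psi_j(\lambda a)+h(\lambda)=U[\Psi(\lambda\,\cdot)],$$

where
$$h(\lambda)=\sum_{j,a}\sum_{\alpha\ne0}c_{ja\alpha}\,\lambda^{|\alpha|}(\partial^\alpha\psi_j)(\lambda a).$$
The functional $U$ has compact support and finite order. Hence (14) gives $|\Phi'(\lambda)|\le C\epsilon e^{C|\lambda|}$ for real $\lambda$.

Every logarithm in $h$ is differentiated at least once, so $h$ extends meromorphically to $\mathbb C$. Let the $f_i$ be the functions $F_j(\lambda a)$ and $\tilde F_j(\lambda a)$, for all pairs $(j,a)$ occurring in (9). Give them the coefficients $c_{ja0}$ and $-c_{ja0}$ respectively, and put $p=1+\max|\alpha|$.

Then $D=f^p\Phi'$ is a fixed polynomial in $\lambda$ and in the values and derivatives of $F_j,\tilde F_j$ at the points $\lambda a$. It is therefore entire and bounded by $Ce^{C|\lambda|}$. On the real axis it is bounded by $C\epsilon e^{C|\lambda|}$. Lemma 5 applies, with parameters depending only on $A$ and $T$. By (8) and (5), the quantity that it bounds is

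$$\sum_{j,a}c_{ja0}\,(a\cdot\partial)^k\psi_j(0)=k!\,\big(\theta_T(P)-\theta_T(\tilde P)\big).\qquad\square$$

*Proof of Theorem 1.* Part 3 and the lower bounds are Propositions 1 and 2.

Let $\hat\pi_N$ be the empirical law of the observations. The empirical moment of index $\alpha$ has standard deviation at most $b^{|\alpha|}N^{-1/2}$. Therefore $E\,\delta(\hat\pi_N,\pi_P)\le2^LN^{-1/2}$.

Fix a weakly dense sequence in $\mathcal M$. Let $\hat P_N$ be its first member satisfying
$$\delta(\pi_{\hat P_N},\hat\pi_N)<\inf_{\tilde P\in\mathcal M}\delta(\pi_{\tilde P},\hat\pi_N)+N^{-1/2}.$$
Since $\delta$ is weakly continuous, this is a well defined measurable estimator. By the triangle inequality, $\Delta=\delta(\pi_{\hat P_N},\pi_P)$ satisfies $E\Delta\le CN^{-1/2}$, uniformly in $P$.

If $T$ is extendable, then $\theta_T=\kappa_Q(Y)$ is a polynomial in finitely many bounded moments of $Y$. The error of $\theta_T(\hat P_N)$ is then at most $C\Delta$, which proves part 1.

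If $T$ is compatible, apply Proposition 3 on the event $\Delta\le N^{-1/4}$. The complement has probability at most $CN^{-1/4}$, and $\theta_T$ is bounded on $\mathcal M$. The risk is therefore at most $C(\log N)^{1-k}+CN^{-1/4}$, which proves part 2. $\square$

## 5 Rates in the Independent Connections Model

Consider a directed graph on which every link is measured. The flow from $s$ to $t\ne s$ is split in fixed rational proportions over paths without repeated nodes. Let $a_{st}$ be its column in the routing matrix. No assumption is made about weights, symmetry or balance.

For a node $v$, let $o_v$ be the indicator vector of the links leaving $v$. Let $b_v$ be $o_v$ minus the indicator vector of the links entering $v$. Then

$$b_v\cdot a_{st}=1\{v=s\}-1\{v=t\},\qquad o_s\cdot a_{st}=1,\qquad o_t\cdot a_{st}=0.\tag{15}$$

A *connection* $\{s,t\}$ is a block consisting of $K$ types of measurement on the flow from $s$ to $t$ and on its reverse. Write $(x,y)\in\mathbb R^K\times\mathbb R^K$ for its coordinates, so that it contributes $x_la_{st}+y_la_{ts}$ to the link loads of type $l$. This is the model of [17] with bounded volumes and without the latent variable structure. Call two distinct connections *twins* if their round trip vectors $a_{st}+a_{ts}$ are proportional.

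**Proposition 4** *Let $T$ consist of a form $T_0(x,y)$ of degree $k\ge2$ on the connection $\{s,t\}$, and of zero on all other connections.*

1. *If $\{s,t\}$ has no twin, then $T$ is compatible. Hence the joint law of this connection is identifiable up to its mean.*
2. *If $\{s,t\}$ has a twin, then $T$ is compatible if and only if $T_0(x,x)\equiv0$.*
3. *If $T_0=(x_l-y_l)(x_r-y_r)G(x,y)$ for some types $l,r$ and some form $G$, then $T$ is extendable.*

*Proof.* By (15), $o_s$ and $o_t$ recover $x$ and $y$ from the contribution of the connection. Thus $T$ is compatible exactly when $T_0$ vanishes at every $(x,y)$ whose contribution can also be produced by another connection.

Suppose that $(x,y)$ and $(\tilde x,\tilde y)$ make the same contribution for two distinct connections. Each connection has an endpoint $v$ that the other lacks. Applying these two vectors $b_v$ gives $x=y$ and $\tilde x=\tilde y$. The contributions of each type are therefore multiples of the round trip vectors. If the connections are not twins, this forces $x=0$. If they are twins, every $(x,x)$ occurs. This proves parts 1 and 2, since a bounded law is determined up to its mean by its cumulants of order at least two.

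For part 3, let $\xi^{(l)}$ denote the link variables of type $l$, and take
$$Q(\xi)=-(b_s\cdot\xi^{(l)})(b_t\cdot\xi^{(r)})\;G\big((o_s\cdot\xi^{(i)})_{i\le K},\,(o_t\cdot\xi^{(i)})_{i\le K}\big).$$
On the connection $\{s,t\}$ this equals $T_0$. On any other connection, one of the first two factors vanishes. $\square$

**Corollary.** *Consider a directed ring with at least three nodes, all connections present and $K=1$. Then $\operatorname{Var}(X_{st})$ is not identifiable, and $\operatorname{Var}(X_{st}-X_{ts})$ has minimax rate $N^{-1/2}$. For every $k\ge2$, the difference $\kappa_k(X_{st})-\kappa_k(X_{ts})$ has minimax rate $(\log N)^{-(k-1)}$.*

*Proof.* Every round trip vector equals $\mathbf 1$. By Proposition 4 and Theorem 1, it remains to show that $T_0=x^k-y^k$ is not extendable.

An extension $Q$ would satisfy $a_{st}\cdot\nabla Q(\mathbf 1)=k$ and $a_{ts}\cdot\nabla Q(\mathbf 1)=-k$. It would also vanish on the range of every other connection. Those ranges contain $\mathbf 1$, so they are orthogonal to $\nabla Q(\mathbf 1)$. But for a third node $v$, either $a_{st}=a_{sv}+a_{vt}$ or $a_{ts}=a_{tv}+a_{vs}$. This is a contradiction. $\square$

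## 6 Special cases and extensions

### 6.1 Independent flows

Keep the assumptions of Section 5 on the graph and the routing, but let each block be a single scalar flow.

**Proposition 5** *Every cumulant of a flow of order $k\ge3$ has minimax rate $N^{-1/2}$. The variance of flow $j$ has rate $N^{-1/2}$ if the $j$-th unit vector lies in the row space of $B(A,A)$, and rate $1/\log N$ otherwise. On a directed ring with at least four nodes and all flows present, the variance of every flow has rate $1/\log N$.*

*Proof.* By (15), for $k\ge3$ the form $-(b_s\cdot\xi)(b_t\cdot\xi)(o_s\cdot\xi)^{k-2}$ equals $1$ at $a_{st}$ and $0$ at every other column. This gives the first claim. It also shows that the columns are pairwise non-proportional, so that every tuple is compatible. The row space of $B(A,A)$ consists of the vectors of values of quadratic forms at the columns, which gives the second claim.

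On the ring, let $Q$ be a quadratic form with polarization $Q(\cdot,\cdot)$. Since $a_{vu}=\mathbf 1-a_{uv}$,
$$\Delta_{uv}:=Q(a_{uv})-Q(a_{vu})=2Q(a_{uv},\mathbf 1)-Q(\mathbf 1).$$
Hence $\Delta_{uv}+\Delta_{vw}+\Delta_{wu}=-Q(\mathbf 1)$ for any three nodes in cyclic order. If $Q$ equalled $1$ at $a_{st}$ and $0$ at the other columns, this sum would be $\pm1$ for triples containing both $s$ and $t$, and $0$ for the others. Both kinds of triple exist, so there is no such $Q$. $\square$

In particular, bounded independent flows on the four node counter-example of [17, Section 7.2] are identifiable up to their means, although their variances can only be learned very slowly.

*Remark:* The preprint version of [4] conjectures that distinct non-zero binary columns identify independent flows with analytic characteristic functions, up to means and variances. The form displayed above proves this for routing matrices with all links measured. For general binary matrices the conjecture fails. If the columns are all 15 non-zero vectors $a\in\{0,1\}^4$, then $\sum_a(-1)^{|a|_1}Q(a)=0$ for every cubic form $Q$. No individual third cumulant is then extendable, and Lemma 1 supplies a counter-example.

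### 6.2 Irrational routing matrices

Rationality is not needed for the identifiability criterion. Consequently, parts 1 and 2 of Proposition 4 describe the identifiable cumulants of a connection for arbitrary real splitting proportions as well.

**Proposition 6** *In model (1) with any real matrix $A$ and $k\ge2$, the parameter $\theta_T$ is identifiable if and only if $T$ is compatible.*

*Proof.* Necessity is Proposition 1. For sufficiency, note that (4) and (5) hold for real $A$. Suppose that $\prod_iF_i=\prod_j\tilde F_j$. By splitting the multiplicity of each irreducible component of the zero set, we obtain non-negative divisors $Z_{ij}$ with
$$\operatorname{div}F_i=\sum_jZ_{ij},\qquad\operatorname{div}\tilde F_j=\sum_iZ_{ij}.$$
Each component of $Z_{ij}$ is invariant under the complex spans of both $V_i^\perp$ and $V_j^\perp$. Thus $Z_{ij}$ is pulled back from the complex span of $V_i\cap V_j$.

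Lelong's theorem [11, Chapter 3] states that a non-negative divisor bounded by that of a non-zero entire function of order at most one is itself the divisor of such a function. Apply it on the complex span of $V_i\cap V_j$. We obtain an entire function $H_{ij}$ of order at most one, with divisor $Z_{ij}$ and $H_{ij}(0)=1$, that is invariant under $V_i^\perp+V_j^\perp$.

By Hadamard's theorem on lines through the origin, $\log F_i-\sum_j\log H_{ij}$ and $\log\tilde F_j-\sum_i\log H_{ij}$ are linear near $0$. Hence, by (5) and (4),
$$\theta_T(P)-\theta_T(\tilde P)=\sum_{i,j}(Q_i-Q_j)(\partial)\log H_{ij}(0)=0.\qquad\square$$

### 6.3 Heavy tailed flows

When the ranges of the blocks meet only at the origin, non-negativity can replace boundedness for the purpose of identifiability. The proof combines the classical differencing argument [10] with a growth bound.

**Proposition 7** *Let $m\ge2$, let $A$ have non-negative entries, and suppose that $(A_i,A_j)$ has full column rank whenever $i\neq j$. Among all laws with independent non-negative blocks, the law of $X$ is identifiable up to translation.*

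*Proof.* For two laws with the same link distribution, let
$$\varphi_j(u)=\log Ee^{-u\cdot X_j}-\log Ee^{-u\cdot\tilde X_j}.$$
This function is real analytic on the open positive orthant, and $\sum_j\varphi_j(A_j^\top z)=0$ for positive $z$.

Fix $i$ and $v\in\mathbb R^{d_i}$. For each $j\ne i$, choose $\mu_j$ with $A_j^\top\mu_j=0$ and $A_i^\top\mu_j=v$. Applying $\prod_{j\ne i}(\mu_j\cdot\partial)$ gives $(v\cdot\partial)^{m-1}\varphi_i=0$ on an open set, and hence on the whole orthant. As $v$ is arbitrary, $\varphi_i$ is a polynomial.

If $|X_i|\le M$ with probability at least $1/2$, then $\frac12e^{-M|u|}\le Ee^{-u\cdot X_i}\le1$, and likewise for $\tilde X_i$. So $\varphi_i$ grows at most linearly on the orthant. Since it tends to zero at the origin, it is linear. The two laws of the block are therefore translates. $\square$

This applies to independent flows, and to independent connections without twins, under the routings of Section 5. No moments are required.

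## 7 Discussion and Concluding Remarks

For bounded independent blocks and rational routing, Theorem 1 determines the minimax rate of every linear combination of cumulants of a given order $k\ge2$. Rank conditions mark the boundary of the parametric rate. Beyond that boundary, additional parameters may be identifiable, but accuracy $\epsilon$ for any of them requires $\exp(\Theta(\epsilon^{-1/(k-1)}))$ snapshots in the worst case. Some issues remain open.

### 7.1 The rate under irrational routing

For real $A$, parts 1 and 3 of Theorem 1 remain valid with the same proofs. In part 2, we have proved identifiability and the lower bound for real $A$, but the matching upper bound only for rational $A$. This covers single path routing and equal splitting at nodes. Lemma 3 relies on integer bases of the spaces $V_j^\perp$, and we do not know whether the rate can change without them.

### 7.2 Large networks and computation

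The network is fixed throughout, and the constants obtained from Lemmas 2 and 3 are not explicit. Their growth with the number of nodes is unknown. We also make no claim that $\hat P_N$ can be computed efficiently. For extendable parameters this is not an obstacle, since forms such as those in Propositions 4 and 5 give estimators directly in terms of sample cumulants.
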